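\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Expectiles and Quantiles on Spheres\\ without a Reference Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Circular expectiles and spherical spatial quantiles are defined relative to a mean or median direction. They are unavailable when that direction is not unique, and their loss functions depend on the unknown distribution. We show that no such anchor is needed. On a sphere of any dimension, we take as loss a convex increasing function of the relative excess in the triangle inequality for chord distance. A point of the sphere takes the role of the level. For every distribution other than a point mass, the minimizer is unique and solves a strictly convex problem, the expectile map is a homeomorphism of the sphere, and the quantile map determines the distribution. The quantile map is a homeomorphism exactly when there are no atoms. If the support has at least three points, the empirical maps converge uniformly at rate $n^{-1/2}$, and a pointwise finite-sample bound holds with constants free of the dimension. We prove a functional central limit theorem for expectiles of atomless distributions and for quantiles of distributions with a continuous density. For quantiles, uniqueness and the homeomorphism property extend to atomless distributions on real and complex projective spaces that are not carried by a hyperplane.
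\end{abstract}

\section{Introduction}

On the real line, quantiles and the expectiles of \citet{NP} owe their usefulness to a few structural facts. Each of them minimizes the expectation of a loss that is fixed in advance, as regression and forecast comparison require \citep{Gn}. The loss is convex. Different levels do not cross, and all levels together determine the distribution. Spatial quantiles carry these facts over to $\R^d$; see \citet{BC}, \citet{Ch} and \citet{Ko}, and see \citet{HHM} for a related notion of multivariate expectiles.

A circle or a sphere has neither a natural order nor a nonconstant geodesically convex function. The usual remedy is to locate a centre first. \citet{LSV} take quantiles of the projection onto a central direction. \citet{KP} project the sphere stereographically from the antipode of the Fr\'echet median and take spatial quantiles of the image. \citet{Kl} cuts the circle opposite the circular mean and defines circular expectiles by an asymmetric chord loss. He regards the reference point as inherent in the construction, because an order on the circle needs an origin. In all three cases the centre has to be unique, and the criterion depends on the distribution through this centre.

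A different approach is measure transportation. \citet{HLV} define the quantile function as the optimal transport map from the uniform distribution on the sphere, and \citet{HL} extend this to other manifolds. The map needs no centre. For densities bounded away from zero and infinity it is a homeomorphism, and its empirical inverse has a Glivenko--Cantelli property. Its values, however, come from one global transport problem and are not defined by individual loss functions. Loss-based quantiles without a centre exist on spaces of non-positive curvature \citep{SO}, where the boundary at infinity supplies the directions. A sphere has no such boundary.

In this paper we obtain a fixed convex loss and a non-crossing map at the same time, with no centre and no density. For points $\nu\ne\omega$ and $x$ of the unit sphere $\Sd\subset\R^{d+1}$, $d\ge1$, consider the \emph{relative detour}
\begin{equation}\label{tau}
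\tau(\nu,\omega,x)=\frac{|\nu-x|+|x-\omega|-|\nu-\omega|}{|\nu-\omega|},
\end{equation}
where $|\cdot|$ is the Euclidean norm. Minimizing $\Ex\,\tau(\nu,\omega,X)$ over $\nu$ gives a quantile, and minimizing $\Ex\,\tau(\nu,\omega,X)^2$ gives an expectile. The index $\omega$ replaces the level and runs through the whole sphere. For every distribution that is not a point mass, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item The minimizer $q(\omega)$ is unique and solves a strictly convex problem. The expectile map is a homeomorphism of $\Sd$, and so is the quantile map if there are no atoms (Theorem~\ref{thm:main}, which covers general convex functions of $\tau$).
\item The quantile map determines the distribution (Theorem~\ref{thm:char}).
\item If the support has at least three points, the empirical map converges uniformly at rate $n^{-1/2}$ (Proposition~\ref{prop:rate}). A functional central limit theorem holds for expectiles if there are no atoms, and for quantiles if there is a continuous density (Theorem~\ref{thm:clt}).
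\end{enumerate}
To our knowledge, no earlier notion of spherical quantiles combines these properties. For concentrated distributions, the criterion reduces to that of linear expectiles and spatial quantiles (Proposition~\ref{prop:flat}).

Indexing by the sphere itself follows \citet{HLV}, and the use of a stereographic chart to obtain convexity follows \citet{KP}. The quotient $1/(1+\tau)$ is known in geometric function theory from the triangular ratio metric \citep{CHKV}. The new ingredient is a pair of facts about \eqref{tau}. In the chart with pole $\omega$, the loss is convex in $\nu$. In the chart with pole $\nu$, its gradient is monotone in $\omega$. The construction has two limitations. Unlike transport quantiles, it does not give regions of prescribed probability. Moreover, we prove (ii) only for quantiles and leave it open for expectiles.

We first recall circular expectiles and their Euclidean models. Section~\ref{sec:pop} contains the population theory, including an extension to axial data and shapes. Section~\ref{sec:emp} gives a finite-sample error bound. Section~\ref{sec:asy} treats the asymptotics and indicates applications. Two proofs are placed in the appendix.

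\subsection{Circular expectiles}\label{sec:klar}

Let the random angle $X$ have a unique circular mean $\mu$ and no mass at its antipode, and represent $X$ in $(\mu-\pi,\mu+\pi)$. The circular $\alpha$-expectile $\mu_\alpha$ of \citet{Kl} minimizes
\begin{equation}\label{klar}
\Ex\big[\,|\alpha-\mathbf 1_{\{X\le\nu\}}|\,(1-\cos(X-\nu))\big],\qquad \nu\in(\mu-\pi,\mu+\pi).
\end{equation}
It is unique if $X$ has a positive density, and it then differs from $\mu$ for $\alpha\neq1/2$.

Two short observations show what the anchor costs. First, no rotation-equivariant direction indexed by a level alone can be defined for a distribution that is invariant under a nontrivial rotation of the circle. This excludes, for example, all antipodally symmetric distributions.

Second, $\mu_\alpha$ does not minimize a fixed expected loss on its whole domain when $\alpha\neq1/2$. Let $P$ have a positive density and put $\nu=\mu_\alpha(P)$. The point mass $\delta_\nu$ also has expectile $\nu$, so a fixed loss would give the value $\nu$ for every mixture $(1-s)P+s\delta_\nu$. But for small $s>0$ the mean of this mixture differs from $\mu$. A short arc at the antipode therefore changes its weight in \eqref{klar} by $\pm(1-2\alpha)$. Since $\sin(\nu-x)$ has constant sign on that arc, the derivative of \eqref{klar} at $\nu$ is no longer zero.

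\subsection{Linear expectiles and spatial quantiles}

For a random vector $Y$ in $\R^d$ with finite $p$-th moment, $p\ge1$, and a vector $v$ with $|v|<1$, consider
\begin{equation}\label{flat}
z\longmapsto \Ex\big(|Y-z|+\ip{v}{Y-z}\big)^p .
\end{equation}
For $p=1$, a minimizer is a spatial $v$-quantile \citep{Ch}. For $d=1$, the cases $p=1$ and $p=2$ give the quantile and the expectile at level
\begin{equation}\label{level}
\alpha=\frac{(1+v)^p}{(1+v)^p+(1-v)^p}.
\end{equation}
In \eqref{tau}, the difference $|x-\omega|-|\nu-\omega|$ takes the place of the linear term in \eqref{flat}.

\section{Chordal expectiles and quantiles}\label{sec:pop}

We call $\rho:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is convex and continuously differentiable, with $\rho(0)=0$ and $\rho'>0$ on $(0,\infty)$. Examples are $t^p$ with $p\ge1$ and Huber's function. Throughout, $\rho$ is admissible. A distribution is called \emph{nondegenerate} if it is not a point mass.

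\begin{definition}
Let $X$ have a nondegenerate distribution $P$ on $\Sd$, and put
\[
g_P(\nu,\omega)=\Ex\,\rho\big(\tau(\nu,\omega,X)\big),\qquad \nu\ne\omega .
\]
A minimizer of $g_P(\cdot,\omega)$ on $\Sd\setminus\{\omega\}$ is called a \emph{chordal M-quantile} with index $\omega$. It is unique by Theorem~\ref{thm:main} and is denoted by $q_P(\omega)$, or by $q(\omega)$. We speak of the \emph{chordal quantile} if $\rho(t)=t$ and of the \emph{chordal expectile} if $\rho(t)=t^2$.
\end{definition}

\begin{remark}\label{rem:basic}
\begin{enumerate}[label=(\roman*)]
\item The triangle inequality gives $0\le\tau\le 2|\nu-x|/|\nu-\omega|$, so $g_P$ is finite. Three distinct points of a sphere are not collinear, so $\tau=0$ only for $x\in\{\nu,\omega\}$.
\item The loss does not involve $P$, and the family of all indices singles out no direction. If $O$ is orthogonal and $OP$ is the law of $OX$, then $q_{OP}(O\omega)=Oq_P(\omega)$. In particular, $q(\omega)=-\omega$ for the uniform distribution.
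\end{enumerate}
\end{remark}

\subsection{Basic representations}

The inversion $\iota_\omega(x)=(x-\omega)/|x-\omega|^2$ is a version of stereographic projection. It maps $\Sd\setminus\{\omega\}$ diffeomorphically onto the hyperplane $H_\omega=\{z:\ip z\omega=-1/2\}$, and
\begin{equation}\label{inv}
|\iota_\omega(x)|=\frac1{|x-\omega|},\qquad
|\iota_\omega(x)-\iota_\omega(x')|=\frac{|x-x'|}{|x-\omega|\,|x'-\omega|}.
\end{equation}
For $x\ne\omega$ this yields
\begin{equation}\label{chart1}
\tau(\nu,\omega,x)=\frac{|z|+|z-y|}{|y|}-1,\qquad z=\iota_\omega(\nu),\quad y=\iota_\omega(x).
\end{equation}
Since $0\notin H_\omega$, the norm $|z|$ is strictly convex on $H_\omega$. Hence $\tau$ is strictly convex in $z$.

The detour is symmetric in $\nu$ and $\omega$. For $x\neq\nu$ we therefore also have
\begin{equation}\label{chart2}
\tau(\nu,\omega,x)=\frac{|w|+|w-\eta|}{|\eta|}-1,\qquad w=\iota_\nu(\omega),\quad \eta=\iota_\nu(x).
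\end{equation}

\subsection{Identification function}

Let $\Pi_\nu$ be the orthogonal projection onto the tangent space $\nu^\perp$, and let $\nabla_\nu\tau$ be the gradient of \eqref{tau} with respect to $\nu\in\R^{d+1}$. Define
\[
I(\nu,\omega,x)=\rho'\big(\tau(\nu,\omega,x)\big)\,\Pi_\nu\nabla_\nu\tau(\nu,\omega,x)\quad (x\ne\nu),\qquad I(\nu,\omega,\nu)=0,
\]
and $I(\nu,\omega,P)=\Ex\, I(\nu,\omega,X)$. As long as $|\nu-\omega|$ stays away from zero, $I$ is bounded and the loss is Lipschitz in $\nu$, uniformly in $x$. By dominated convergence, $I(\nu,\omega,P)$ is continuous in $\omega$, and the one-sided derivative of $g_P(\cdot,\omega)$ at $\nu$ in a unit direction $\xi\in\nu^\perp$ equals
\begin{equation}\label{dirder}
\ip{I(\nu,\omega,P)}{\xi}+\frac{\rho'(0)\,P(\{\nu\})}{|\nu-\omega|}\left(1-\frac{\ip{\nu-\omega}{\xi}}{|\nu-\omega|}\right).
\end{equation}

We now express the gradient in the coordinates of \eqref{chart2}. Write $a=|\nu-x|$, $b=|\nu-\omega|$ and $c=|x-\omega|$, so that $\nu-x=-a^2\eta$ and $\nu-\omega=-b^2w$. Then
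\[
\nabla_\nu\tau=\frac{\nu-x}{ab}-\frac{a+c}{b^3}(\nu-\omega)=\frac ab\,(w-\eta)+\frac cb\,w .
\]
By \eqref{inv}, this is
\begin{equation}\label{grad}
\nabla_\nu\tau=\frac{|w|\,(w-\eta)+|w-\eta|\,w}{|\eta|}.
\end{equation}
The next lemma shows that the identification function is strictly monotone in the index.

\begin{lemma}\label{lem:mono}
Let $x\ne\nu$, and let $\omega_1,\omega_2$ be distinct points of $\Sd\setminus\{\nu\}$. Then
\[
\big\langle I(\nu,\omega_2,x)-I(\nu,\omega_1,x),\ \iota_\nu(\omega_2)-\iota_\nu(\omega_1)\big\rangle>0 .
\]
\end{lemma}

\begin{proof}
Let $w(s)=w(0)+s\xi$, $s\in\R$, be a line in $H_\nu$, where $\xi\in\nu^\perp$ is a unit vector. Let $\tau(s)$ be the value of \eqref{chart2} at $w(s)$, and put
\[
r_1(s)=|w(s)|,\qquad r_2(s)=|w(s)-\eta|,\qquad
\varphi=r_1\ip{w-\eta}{\xi}+r_2\ip{w}{\xi}.
\]
By \eqref{grad}, $\ip I\xi=\rho'(\tau)\varphi/|\eta|$. We have to show that $\rho'(\tau)\varphi$ is strictly increasing in $s$.

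Leave aside the at most one point where $r_2=0$. Then $\ip w\xi=r_1r_1'$ and $\ip{w-\eta}\xi=r_2r_2'$. Consequently,
\begin{equation}\label{phi}
\varphi=r_1r_2\,(r_1'+r_2')=|\eta|\,r_1r_2\,\tau',\qquad
\varphi'=(r_1+r_2)(1+r_1'r_2').
\end{equation}
Here $|r_2'|\le1$, and $|r_1'|<1$ because the line misses the origin. Thus the continuous function $\varphi$ is strictly increasing. It tends to $\pm\infty$ as $s\to\pm\infty$, so it has a unique zero $s_0$.

By the first identity in \eqref{phi}, $\tau$ is strictly decreasing on $(-\infty,s_0]$ and strictly increasing on $[s_0,\infty)$. As $s$ moves away from $s_0$ in either direction, $\rho'(\tau)$ is therefore positive and nondecreasing, while $|\varphi|$ is strictly increasing. Since $\varphi$ has the sign of $s-s_0$, the product $\rho'(\tau)\varphi$ is strictly increasing on $\R$.
\end{proof}

\subsection{Geometric interpretation}

By \eqref{chart1}, the sublevel sets of the loss are sections of $H_\omega$ with ellipsoids whose foci are $y$ and the origin. The term $|z-y|$ pulls the minimizer towards the observation, and the term $|z|$ pulls it towards the image of $-\omega$.

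By \eqref{chart2}, the same picture holds for the index. The normal of the ellipsoid through $w$ bisects the two focal directions, and so does the vector \eqref{grad}. Indeed,
\[
\nabla_\nu\tau=|w|\,|w-\eta|\;\nabla_w\tau\qquad (w\neq\eta).
\]
The gradients with respect to location and index thus point the same way for every observation. This is the reason why Lemma~\ref{lem:mono} holds for an arbitrary admissible $\rho$.

\subsection{Uniqueness and non-crossing}

\begin{theorem}\label{thm:main}
Let $d\ge1$, let $\rho$ be admissible, and let $P$ be a nondegenerate distribution on $\Sd$.
\begin{enumerate}[label=(\alph*)]
\item For every $\omega$, the function $g_P(\cdot,\omega)$ is strictly convex in the chart $\iota_\omega$. It has a unique minimizer $q_P(\omega)$ and no other local minimizer.
\item The map $q_P:\Sd\to\Sd$ is continuous, homotopic to the antipodal map, and onto. If $P_k\to P$ weakly, then $q_{P_k}\to q_P$ uniformly.
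\item The set $q_P^{-1}(\{\nu\})$ is a single point if $\rho'(0)P(\{\nu\})=0$, and it has nonempty interior otherwise. Hence $q_P$ is a homeomorphism if and only if $\rho'(0)=0$ or $P$ has no atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) \emph{Existence and uniqueness.} For $x=\omega$ the loss vanishes identically. For $x\ne\omega$, it follows from \eqref{chart1} that $\rho(\tau)$ is strictly convex in $z$ and tends to infinity as $|z|\to\infty$, because $\rho$ is convex and strictly increasing. Since $P(X\ne\omega)>0$, the expectation has the same two properties, the second by Fatou's lemma.

(b) \emph{Continuity.} Let $P_k\to P$ weakly and $\omega_k\to\omega$. The point masses form a closed set, so $P_k$ is nondegenerate for large $k$. Let $B$ be a closed cap with centre $q_P(\omega)$ that does not contain $\omega$. The loss is jointly continuous for $\nu\neq\omega$, so $g_{P_k}(\cdot,\omega_k)\to g_P(\cdot,\omega)$ uniformly on $B$. The limit is strictly larger on the boundary of $B$ than at the centre. For large $k$, the function $g_{P_k}(\cdot,\omega_k)$ therefore has a local minimizer inside $B$, which by (a) is $q_{P_k}(\omega_k)$. Thus $q_{P_k}(\omega_k)\to q_P(\omega)$. This gives continuity and, by compactness, uniform convergence.

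\emph{Surjectivity.} Since $q_P(\omega)\ne\omega$, the vector $(1-s)q_P(\omega)-s\omega$ is nonzero for $0\le s\le1$. Normalizing it gives a homotopy to the antipodal map. Hence $q_P$ has degree $\pm1$ and is onto.

(c) \emph{Injectivity.} Suppose that $\rho'(0)P(\{\nu\})=0$. By \eqref{dirder}, $q_P(\omega)=\nu$ implies $I(\nu,\omega,P)=0$. Since $P(X\ne\nu)>0$, integrating the inequality of Lemma~\ref{lem:mono} shows that at most one $\omega$ satisfies this equation. By (b), exactly one does.

\emph{Atoms.} Suppose that $\rho'(0)P(\{\nu\})>0$, and let $P'$ be the law of $X$ given $X\ne\nu$. There is an $\omega_0\neq\nu$ with $I(\nu,\omega_0,P')=0$. Indeed, take $\omega_0=x$ if $P'=\delta_x$, and otherwise take a point with $q_{P'}(\omega_0)=\nu$. Then also $I(\nu,\omega_0,P)=0$. The chord $\nu-\omega_0$ is not tangent to the sphere, so at $\omega_0$ the derivative \eqref{dirder} has a positive minimum over unit vectors $\xi\in\nu^\perp$. This remains true for all $\omega$ near $\omega_0$. By convexity, $q_P(\omega)=\nu$ for these $\omega$.

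The last assertion follows because a continuous bijection of $\Sd$ is a homeomorphism.
\end{proof}

\begin{remark}[Non-crossing]
The expectile map is a homeomorphism even for a distribution on two points. Whenever $q_P$ is a homeomorphism, it preserves the cyclic order for $d=1$, and for general $d$ it maps concentric caps to nested topological balls with disjoint boundaries. Its inverse plays the part of a distribution function. The value $q_P^{-1}(\nu)$ is the zero of a strictly monotone vector field on $H_\nu$.
\end{remark}

\begin{example}[Two antipodal points]
Let $P$ put mass $1/2$ on each of the angles $0$ and $\pi$, so that neither a mean direction nor a unique median exists. Take $\rho(t)=t$ and $\omega=-\pi/2+\delta$ with $|\delta|<\pi/2$. Reflecting $\nu$ from the lower to the upper half circle keeps $\Ex|\nu-X|$ fixed and increases $|\nu-\omega|$. So it suffices to consider $\nu=\pi/2+\phi$ with $|\phi|\le\pi/2$, where
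\[
1+g_P(\nu,\omega)=\frac{\cos(\phi/2)+\cos(\delta/2)}{\sqrt2\,\cos((\phi-\delta)/2)}.
\]
The derivative has the sign of $\sin((\phi-\delta)/2)-\tan(\delta/2)$. The optimal $\phi$ is therefore $\delta+2\arcsin\tan(\delta/2)$, truncated to $[-\pi/2,\pi/2]$. As $\omega$ turns, the quantile rests at one atom for an arc of indices and then moves continuously to the other.
\end{example}

\subsection{The quantile map determines the distribution}

In this subsection $\rho(t)=t$. With the positive Lipschitz function $\psi_P(\nu)=\Ex|\nu-X|$, the criterion becomes
\begin{equation}\label{psi}
1+g_P(\nu,\omega)=\frac{\psi_P(\nu)+\psi_P(\omega)}{|\nu-\omega|}.
\end{equation}
For Euclidean spatial quantiles, the first-order condition gives $\nabla\psi_P$ directly. Here it also involves the value of $\psi_P$ at the distant point $\omega$. We handle this nonlocal equation by a maximum principle. It rests on the following estimate, which is proved in the appendix.

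\begin{lemma}\label{lem:var}
Let $P$ be nondegenerate, and let $\gamma:[0,L]\to\Sd$ be a unit-speed arc of a great circle with $0\le L\le\pi$. Then
\[
\int_0^L|(\psi_P\circ\gamma)'(s)|\,ds<\psi_P(\gamma(0))+\psi_P(\gamma(L)).
\]
\end{lemma}

\begin{theorem}\label{thm:char}
Two nondegenerate distributions on $\Sd$ with the same chordal quantile map are equal.
\end{theorem}

\begin{proof}
Let $q$ be the common quantile map of $P_1$ and $P_2$. Write $\psi_i=\psi_{P_i}$ and
\[
W_i(\omega)=\frac{\psi_i(q(\omega))+\psi_i(\omega)}{|q(\omega)-\omega|},\qquad \lambda(\omega)=\frac{W_1(\omega)}{W_2(\omega)}.
\]
The function $\lambda$ is continuous. Write its maximum and minimum as $\lambda_0\pm\delta$, attained at $\omega_\pm$, and put $f=\psi_1-\lambda_0\psi_2$. By the definition of $\lambda$,
\begin{equation}\label{sum}
f(q(\omega))+f(\omega)=(\lambda(\omega)-\lambda_0)\big(\psi_2(q(\omega))+\psi_2(\omega)\big).
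\end{equation}

Let $\nu$ be an atom of neither distribution, so that both $\psi_i$ are differentiable at $\nu$. By Theorem~\ref{thm:main}(b), $\nu=q(\omega)$ for some $\omega$. In terms of gradients on the sphere, the first-order condition for \eqref{psi} reads
\[
\nabla\psi_i(\nu)=W_i(\omega)\,\frac{\Pi_\nu(\nu-\omega)}{|\nu-\omega|},\qquad i=1,2 .
\]
Hence $\nabla f(\nu)=(\lambda(\omega)-\lambda_0)\nabla\psi_2(\nu)$. There are only countably many atoms. Integration along a shortest arc $\gamma$ between arbitrary points $\nu$ and $\nu'$ therefore gives
\begin{equation}\label{osc}
|f(\nu)-f(\nu')|\le\delta\int|(\psi_2\circ\gamma)'(s)|\,ds .
\end{equation}

Suppose that $\delta>0$. By Lemma~\ref{lem:var}, the right side of \eqref{osc} is strictly less than $\delta(\psi_2(\nu)+\psi_2(\nu'))$. Apply this to the pairs $(q(\omega_+),q(\omega_-))$ and $(\omega_+,\omega_-)$, and add:
\begin{multline*}
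f(q(\omega_+))+f(\omega_+)-f(q(\omega_-))-f(\omega_-)\\
<\delta\big(\psi_2(q(\omega_+))+\psi_2(\omega_+)+\psi_2(q(\omega_-))+\psi_2(\omega_-)\big).
\end{multline*}
But by \eqref{sum} the two sides are equal. So $\delta=0$.

Now $f$ is constant by \eqref{osc}, and zero by \eqref{sum}. The integral of $\psi_P$ against the uniform distribution does not depend on $P$, so $\lambda_0=1$ and $\psi_1=\psi_2$. With $\sigma=P_1-P_2$, we obtain
\[
-\iint|x-x'|\,d\sigma(x)\,d\sigma(x')=0 .
\]
The left side is the energy distance between $P_1$ and $P_2$. For distributions on a Euclidean space with finite first moments, it vanishes only if they are equal \citep{SR}.
\end{proof}

\subsection{Concentrated distributions}

The following result explains the names quantile and expectile, and it translates the index into a level. Fix $\mu\in\Sd$. Every $\omega\ne\mu$ can be written as $-\omega=\mu\cos\delta+e\sin\delta$ with a unit vector $e\perp\mu$ and $0\le\delta<\pi$. Put
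\[
v(\omega)=\frac{\Pi_\mu(\mu-\omega)}{|\mu-\omega|}=e\,\sin(\delta/2).
\]
This is a bijection from $\Sd\setminus\{\mu\}$ onto the open unit ball of $\mu^\perp$.

\begin{proposition}\label{prop:flat}
Let $\rho(t)=t^p$ with $p\ge1$, let $Y$ be a bounded nondegenerate random vector in $\mu^\perp$, and let $P_\varepsilon$ be the law of $(\mu+\varepsilon Y)/|\mu+\varepsilon Y|$. Let $\omega\ne\mu$, and suppose that \eqref{flat} with $v=v(\omega)$ has a unique minimizer $z_0\in\mu^\perp$. Then
\[
q_{P_\varepsilon}(\omega)=\mu+\varepsilon z_0+o(\varepsilon)\qquad(\varepsilon\downarrow0).
\]
\end{proposition}

\begin{proof}
Put $\nu_\varepsilon(z)=(\mu+\varepsilon z)/|\mu+\varepsilon z|=\mu+\varepsilon z+O(\varepsilon^2)$. A Taylor expansion gives
\[
|\mu-\omega|\;\tau\big(\nu_\varepsilon(z),\omega,\nu_\varepsilon(Y)\big)=\varepsilon\big(|Y-z|+\ip v{Y-z}\big)+O(\varepsilon^2),
\]
uniformly for bounded $z$ and $Y$. Thus $(|\mu-\omega|/\varepsilon)^p\,g_{P_\varepsilon}(\nu_\varepsilon(z),\omega)$ converges to \eqref{flat} locally uniformly. For small $\varepsilon$, it has a local minimizer $z_\varepsilon$ in any prescribed ball around $z_0$. By Theorem~\ref{thm:main}(a), $\nu_\varepsilon(z_\varepsilon)=q_{P_\varepsilon}(\omega)$.
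\end{proof}

On the circle, chordal expectiles thus recover the linear expectiles of all levels \eqref{level}. They extend the same linear notion as the criterion \eqref{klar}, although by a different functional.

\subsection{Axial data, rotations and shapes}

Let $\mathbb F$ be $\R$ or $\mathbb C$. We represent points of the projective space $\mathbb FP^d$ by unit vectors in $\mathbb F^{d+1}$ and write $x^*$ for the conjugate transpose. These spaces describe axes, three-dimensional rotations ($\R P^3$) and planar shapes. The excluded point $\omega$ is now replaced by the hyperplane $u^\perp$, and the quantile loss is
\begin{equation}\label{proj}
\frac{\sqrt{1-|x^*\nu|^2}+|x^*u|-|u^*\nu|}{|u^*\nu|},\qquad u^*\nu\ne0 .
\end{equation}
For $\R P^1\cong\mathbb S^1$ and $\mathbb CP^1\cong\mathbb S^2$, this is \eqref{tau}. The next theorem is proved in the appendix.

\begin{theorem}\label{thm:proj}
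Let $P$ be a distribution on $\mathbb FP^d$ that is not carried by a projective hyperplane. For every $u$, the expectation of \eqref{proj} has a unique minimizer $q(u)$, and $q$ is continuous. If $P$ has no atoms, then $q$ is a homeomorphism of $\mathbb FP^d$.
\end{theorem}

\section{Empirical chordal expectiles and quantiles}\label{sec:emp}

Let $X_1,\dots,X_n$ be iid from a nondegenerate distribution $P$ on $\Sd$, with empirical measure $P_n$. Put $q=q_P$ and $\hat q_n=q_{P_n}$. If all observations equal one point $x$, we set $\hat q_n\equiv x$, which is the minimizer for every $\omega\neq x$. Otherwise Theorem~\ref{thm:main} applies to $P_n$, so the empirical version needs no separate uniqueness theory.

We write $Qf=\int f\,dQ$ and define
\[
b_\omega=|q(\omega)-\omega|,\qquad \kappa_\omega(x)=\rho'\big(\tau(q(\omega),\omega,x)\big)\,|x-\omega| .
\]
The function $\kappa_\omega$ is positive outside $\{\omega,q(\omega)\}$. Hence $P\kappa_\omega>0$ whenever the support of $P$ has at least three points. The following lemma shows that the criterion then grows quadratically around its minimizer, whether or not there is any mass near it.

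\begin{lemma}\label{lem:growth}
For every $\omega$ there is a Borel function $h_\omega:\Sd\to\omega^\perp$ with $|h_\omega|\le2\kappa_\omega$ and $Ph_\omega=0$ such that, for every distribution $Q$ and every $\nu\ne\omega$,
\[
g_Q(\nu,\omega)-g_Q(q(\omega),\omega)\ge
\frac{|\nu-q(\omega)|}{|\nu-\omega|}\left(\frac{Q\kappa_\omega}{8}\,|\nu-q(\omega)|-\frac{|Qh_\omega|}{b_\omega}\right).
\]
\end{lemma}

\begin{proof}
We use the chart \eqref{chart1}, with $\nu_0=q(\omega)$ and $z_0=\iota_\omega(\nu_0)$. Put $e(x)=(z_0-y)/|z_0-y|$ for $x\notin\{\nu_0,\omega\}$, $e(\omega)=0$ and $e(\nu_0)=e_0$, where $e_0\in\omega^\perp$ with $|e_0|\le1$ will be chosen. Define
\begin{equation}\label{h}
h_\omega(x)=\kappa_\omega(x)\left(\frac{\Pi_\omega z_0}{|z_0|}+e(x)\right).
\end{equation}
Let $G$ be the value of $Ph_\omega$ for $e_0=0$, and let $m=P(\{\nu_0\})\kappa_\omega(\nu_0)$. In the chart, the derivative of $g_P(\cdot,\omega)$ at $z_0$ in direction $\xi\in\omega^\perp$ is $\ip G\xi+m|\xi|$. It is nonnegative for all $\xi$, so $|G|\le m$. We can therefore choose $e_0$ such that $Ph_\omega=G+me_0=0$.

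Let $\nu\neq\nu_0$, $z=\iota_\omega(\nu)$, and let $\theta$ be the angle between $z$ and $z_0$. Then
\[
|z|-|z_0|=\frac{\ip{z_0}{z-z_0}}{|z_0|}+|z|(1-\cos\theta),\qquad
|z-y|-|z_0-y|\ge\ip{e(x)}{z-z_0}.
\]
Since $\rho$ is convex and $1/|y|=|x-\omega|$, it follows that
\begin{equation}\label{pointwise}
\rho(\tau(\nu,\omega,x))-\rho(\tau(\nu_0,\omega,x))\ge\ip{h_\omega(x)}{z-z_0}+\kappa_\omega(x)\,|z|\,(1-\cos\theta).
\end{equation}
For $x=\omega$, both sides vanish.

The angle $\theta$ is also the angle at $\omega$ in the triangle with vertices $\omega,\nu,\nu_0$. This triangle has circumradius at most one, so $|\nu-\nu_0|\le2\sin\theta$ and
\[
1-\cos\theta\ge\tfrac12\sin^2\theta\ge\tfrac18|\nu-\nu_0|^2 .
\]
By \eqref{inv}, $|z|=1/|\nu-\omega|$ and $|z-z_0|=|\nu-\nu_0|/(b_\omega|\nu-\omega|)$. Integrating \eqref{pointwise} with respect to $Q$ gives the claim.
\end{proof}

\begin{theorem}[Finite-sample error]\label{thm:finite}
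Let $P$ be nondegenerate. For all $d$, $n$ and $\omega$ with $P\kappa_\omega>0$,
\[
\big(\Ex|\hat q_n(\omega)-q(\omega)|^2\big)^{1/2}\le\frac{20\,(P\kappa_\omega^2)^{1/2}}{b_\omega\,P\kappa_\omega}\,\frac1{\sqrt n}.
\]
For chordal quantiles the condition always holds, and the right side is at most $40\,(\Ex|X-\omega|)^{-3/2}\,n^{-1/2}$.
\end{theorem}

\begin{proof}
Let $\Delta=|\hat q_n(\omega)-q(\omega)|$. Lemma~\ref{lem:growth} with $Q=P_n$ and $\nu=\hat q_n(\omega)$ gives $\Delta\,P_n\kappa_\omega\le8|P_nh_\omega|/b_\omega$. This also holds if $P_n=\delta_\omega$, since then $P_n\kappa_\omega=0$. As $\Delta\le2$,
\begin{equation}\label{det}
\Delta\,P\kappa_\omega\le\frac8{b_\omega}\,|(P_n-P)h_\omega|+2\,|(P_n-P)\kappa_\omega| .
\end{equation}
The $L^2$ norm of the right side is at most $(16/b_\omega+2)(P\kappa_\omega^2/n)^{1/2}$, and $2\le4/b_\omega$.

For quantiles, $P\kappa_\omega=\psi_P(\omega)>0$ and $P\kappa_\omega^2\le2\psi_P(\omega)$. Comparing the values of \eqref{psi} at $q(\omega)$ and at $-\omega$ gives
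\[
\frac{\psi_P(\omega)}{b_\omega}\le\frac{\Ex\big(|X+\omega|+|X-\omega|\big)}2\le\sqrt2 .
\]
Inserting these bounds proves the second assertion.
\end{proof}

\begin{remark}[Computation]
With $y_i=\iota_\omega(X_i)$, one minimizes
\[
\sum_{i:\,X_i\ne\omega}\rho\left(\frac{|z|+|z-y_i|}{|y_i|}-1\right),\qquad z\in H_\omega,
\]
and returns $\hat q_n(\omega)=\omega+z/|z|^2$. For quantiles and expectiles, this is a second-order cone program. No preliminary mean or median has to be found.
\end{remark}

\section{Asymptotic properties}\label{sec:asy}

We use the following standard facts. A family of real functions that is semialgebraic jointly in the argument and in a Euclidean parameter is a VC-subgraph class \citep{SY}. It remains one after composition with a fixed monotone function. Uniformly bounded VC-subgraph classes are Donsker for every $P$, and so are products of two uniformly bounded Donsker classes \citep[Sections 2.5, 2.6 and 2.10]{VW}. The measurability conditions hold for our classes because they are jointly Borel in argument and parameter.

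Each of $\kappa_\omega$, the coordinates of \eqref{h} and the coordinates of $I(\nu,\omega,\cdot)$ is a product of $\rho'(\tau(\nu,\omega,\cdot))$ and a semialgebraic function with parameters among $\nu,\omega,e_0$. Both factors are uniformly bounded when $|\nu-\omega|\ge\beta>0$. Under this restriction, the three classes are therefore Donsker.

\begin{proposition}[Uniform consistency and rate]\label{prop:rate}
Let $P$ be nondegenerate. Then $\sup_\omega|\hat q_n(\omega)-q(\omega)|\to0$ almost surely. If the support of $P$ has at least three points, then
\[
\sup_{\omega\in\Sd}|\hat q_n(\omega)-q(\omega)|=O_P(n^{-1/2}).
\]
\end{proposition}

\begin{proof}
Almost surely $P_n\to P$ weakly, so the first claim follows from Theorem~\ref{thm:main}(b). Under the condition on the support, $b_\omega$ and $P\kappa_\omega$ are positive and continuous in $\omega$, hence bounded away from zero. The second claim follows from \eqref{det} and the Donsker property.
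\end{proof}

\begin{theorem}[Functional central limit theorem]\label{thm:clt}
Let $\rho$ be admissible and twice continuously differentiable on $[0,\infty)$. Assume that
\begin{enumerate}[label=(\roman*)]
\item $\rho'(0)=0$ and $P$ has no atoms, or
\item $P$ has a continuous density.
\end{enumerate}
Then the Hessian $A(\omega)$ of $g_P(\cdot,\omega)$ at $q(\omega)$ exists and is positive definite on $q(\omega)^\perp$. Uniformly in $\omega$,
\[
\sqrt n\,\big(\hat q_n(\omega)-q(\omega)\big)=\frac1{\sqrt n}\sum_{i=1}^nJ_\omega(X_i)+o_P(1),\qquad
J_\omega(x)=-A(\omega)^{-1}I(q(\omega),\omega,x).
\]
Consequently, $\sqrt n(\hat q_n-q)$ converges in law in $C(\Sd,\R^{d+1})$ to a centred Gaussian process with covariance $\Ex[J_\omega(X)J_{\omega'}(X)^\top]$.
\end{theorem}

\begin{proof}
Let $\beta=\frac12\min_\omega b_\omega$ and $K=\{(\nu,\omega):|\nu-\omega|\ge\beta\}$. By Proposition~\ref{prop:rate}, all pairs $(\hat q_n(\omega),\omega)$ lie in $K$ with probability tending to one. Constants $C$ depend only on $\beta$ and $\rho$.

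\emph{Smoothness.} We claim that $I(\nu,\omega,P)$ is differentiable in $\nu$, with a derivative that is jointly continuous on $K$. For $x\neq\nu$, the derivative of $I(\nu,\omega,x)$ in $\nu$ is continuous in $(\nu,\omega)$, and its norm is at most
\[
C+C\rho'(\tau)/|\nu-x| .
\]
In case (i), $\rho'(\tau)\le C|\nu-x|$ by Remark~\ref{rem:basic}(i). Hence $I(\cdot,\omega,x)$ is locally Lipschitz, uniformly in $x$. Since $P$ has no atoms, the claim follows by dominated convergence.

In case (ii) with $d\ge2$, the difference quotients between $\nu$ and nearby points $\nu'$ are at most $C/|\nu-x|$. This follows from the derivative bound if $|\nu'-\nu|\le|\nu-x|/2$, and from the boundedness of $I$ otherwise. The density is bounded, so $\sup_\nu\Ex|\nu-X|^{-3/2}<\infty$. Dominated convergence gives differentiability, and uniform integrability gives continuity of the derivative.

In case (ii) with $d=1$, write $I(\nu,\omega,P)$ as an integral over the angles $x\in(\nu-2\pi,\nu)$. On this interval the chord from $\nu$ to $x$ has length $2\sin((\nu-x)/2)$, which is smooth up to the endpoints. The claim follows from Leibniz's rule.

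\emph{Positivity.} Lemma~\ref{lem:growth} with $Q=P$ gives
\[
g_P(\nu,\omega)-g_P(q(\omega),\omega)\ge\tfrac1{16}\,P\kappa_\omega\,|\nu-q(\omega)|^2 .
\]
So the eigenvalues of $A(\omega)$ are at least $\frac18\min_\omega P\kappa_\omega>0$.

\emph{Linearization.} The observations are almost surely distinct. Applying \eqref{dirder} to $P_n$ at its minimizer therefore gives
\[
|I(\hat q_n(\omega),\omega,P_n)|\le\frac{2\rho'(0)}{n\beta}.
\]
Since $P$ has no atoms, $(\nu,\omega)\mapsto I(\nu,\omega,\cdot)$ is continuous from $K$ to $L^2(P)$, hence uniformly continuous. Put $\mathbb G_n=\sqrt n(P_n-P)$. Asymptotic equicontinuity of this Donsker class and uniform consistency yield
\[
\sqrt n\,I(\hat q_n(\omega),\omega,P)=-\mathbb G_nI(q(\omega),\omega,\cdot)+o_P(1),
\]
uniformly in $\omega$.

The tangent field $I(\cdot,\omega,P)$ vanishes at $q(\omega)$, so its differential there is $A(\omega)$. By the smoothness claim and the rate in Proposition~\ref{prop:rate}, the left side equals
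\[
A(\omega)\,\Pi_{q(\omega)}\sqrt n\,\big(\hat q_n(\omega)-q(\omega)\big)+o_P(1),
\]
again uniformly. The normal component of $\hat q_n(\omega)-q(\omega)$ is uniformly $O_P(1/n)$. This proves the expansion. Weak convergence follows from the Donsker property and the continuity of $\omega\mapsto J_\omega$ in $L^2(P)$.
\end{proof}

\begin{remark}
The limit law of the circular expectiles in \citet{Kl} contains an extra term from the estimated cut point, and this term involves the density at the antipode of the mean. No such term occurs here. For chordal expectiles, Theorem~\ref{thm:clt} needs no density, and it covers distributions with zero mean resultant.
\end{remark}

\subsection{Potential applications}

The first application is regression. By Theorem~\ref{thm:main}(a), $\rho(\tau(\nu,\omega,x))$ is a strictly consistent scoring function for $q(\omega)$ on all nondegenerate distributions. It can thus be used to compare directional forecasts and to fit conditional expectiles in one step. If $\iota_\omega(\nu)$ is modelled as an affine function of covariates with values in $H_\omega$, the fit is a convex problem. The target remains well defined at covariate values where the conditional mean direction does not exist.

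The second application is the assessment of symmetry and fit. By Remark~\ref{rem:basic}(ii) and Theorem~\ref{thm:char}, a nondegenerate $P$ is invariant under an orthogonal map $O$ if and only if its quantile map commutes with $O$. It is uniform if and only if its quantile map is $\omega\mapsto-\omega$. For chordal quantiles, the statistics
\[
\sup_\omega|\hat q_n(O\omega)-O\hat q_n(\omega)|\qquad\text{and}\qquad\sup_\omega|\hat q_n(\omega)+\omega|
\]
therefore tend to zero exactly under the respective hypotheses. For continuous densities, their limit laws under these hypotheses follow from Theorem~\ref{thm:clt}.

We do not know whether the expectile map, or the projective quantile map of Theorem~\ref{thm:proj}, determines the distribution. The proof of Theorem~\ref{thm:char} uses the fact that the same function $\psi_P$ occurs twice in \eqref{psi}, and it does not cover these cases.

\appendix
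\section{Proofs of Lemma~\ref{lem:var} and Theorem~\ref{thm:proj}}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The case $L=0$ is clear, since $\psi_P>0$. Let $L>0$, fix $x$, and put $f_x(s)=|\gamma(s)-x|$. Then $f_x(s)^2=2-2r\cos(s-s_0)$ for some $r\in[0,1]$ and $s_0\in\R$. Since $L\le\pi$, the function $f_x$ is monotone or has exactly one interior extremum.

If $f_x$ is monotone or has an interior minimum, its total variation is $f_x(0)+f_x(L)-2\min f_x$. If it has an interior maximum at $s_1$, then $f_x(s)^2=2+2r\cos(s-s_1)$ is positive on $[0,L]$, and
\[
f_x(0)^2+f_x(L)^2=4+4r\cos(L/2)\cos(s_1-L/2)\ge4 .
\]
Hence $f_x(0)+f_x(L)>2\ge f_x(s_1)$, and the total variation $2f_x(s_1)-f_x(0)-f_x(L)$ is less than $f_x(0)+f_x(L)$. In all cases
\[
\int_0^L|f_x'(s)|\,ds\le f_x(0)+f_x(L),
\]
with strict inequality unless $x$ lies on the arc.

For almost every $s$ we have $(\psi_P\circ\gamma)'(s)=\Ex f_X'(s)$. This proves the lemma unless $P$ is carried by the arc. In that case $X=\gamma(T)$ with a nondegenerate $T\in[0,L]$, and $f_X'(s)$ has the sign of $s-T$ for $0<s<L$. For $s$ strictly between the endpoints of the support of $T$, both signs occur with positive probability. Thus $|\Ex f_X'(s)|<\Ex|f_X'(s)|$ on a set of positive measure, and the inequality is again strict.
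\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
On $\mathbb F^{d+1}$, define the seminorms
\[
\psi(z)=\Ex|z-XX^*z|,\qquad \chi(z)=\Ex|X^*z|\le|z| .
\]
By assumption, $\chi$ is a norm. In the affine chart $z=\nu/(u^*\nu)\in\{u^*z=1\}$, the expected loss is
\[
\psi(z)+\chi(u)|z|-1 .
\]
This function is strictly convex on the chart and tends to infinity with $|z|$. So the minimizer exists and is unique, and continuity follows as in Theorem~\ref{thm:main}(b).

Now let $P$ have no atoms, and fix a unit vector $\nu$. We show that $\nu$ has exactly one preimage. With respect to the real inner product, $\psi$ is differentiable at $\nu$, with gradient
\[
G=\Ex\,\frac{\nu-XX^*\nu}{|\nu-XX^*\nu|},\qquad \nu^*G=\psi(\nu)>0 .
\]
Represent an index not orthogonal to $\nu$ by the unique unit vector $u$ with $u^*\nu>0$. Then $q(u)=\nu$ if and only if the gradient $G+\chi(u)\nu$ is orthogonal to $u^\perp$, that is,
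\[
G+\chi(u)\nu=Wu\qquad\text{for some }W\in\mathbb F .
\]
Multiplying by $\nu^*$ gives $W=(\psi(\nu)+\chi(u))/(u^*\nu)$. Since $|u^*\nu|\le|x^*u|+|\nu-xx^*\nu|$ for every unit vector $x$, we have $W\ge1$.

Put $W(\lambda)=|G+\lambda\nu|$. The preimages of $\nu$ are thus exactly the points $u=(G+\lambda\nu)/W(\lambda)$, where $\lambda>0$ solves
\begin{equation}\label{root}
\lambda W(\lambda)=\chi(G+\lambda\nu),
\end{equation}
and $W(\lambda)\ge1$ at every such solution. The left side of \eqref{root} is smaller than the right side at $\lambda=0$ and larger for large $\lambda$, so a solution exists. The function $W$ is strictly increasing on $[0,\infty)$, because $\nu^*G>0$. Two solutions $\lambda_1<\lambda_2$ would therefore satisfy
\[
\lambda_2W(\lambda_2)-\lambda_1W(\lambda_1)>\lambda_2-\lambda_1\ge\chi(G+\lambda_2\nu)-\chi(G+\lambda_1\nu),
\]
which contradicts \eqref{root}. Hence $q$ is a continuous bijection of the compact space $\mathbb FP^d$, and so a homeomorphism.
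\end{proof}

\end{document}
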